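# Byzantine Resilience Polynomially Increases the Communication Cost of Sample-Efficient Federated Low Rank Matrix Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated algorithms for low rank (LR) matrix learning aim to be Byzantine-resilient, sample-efficient and communication-efficient. We prove that, for noisy data, no algorithm is all three. Consider learning the column span of an $n\times q$ rank-one matrix whose columns are split among $L$ nodes, with $\tilde q$ columns each. Without attacks, $\tilde O(n)$ bits per node suffice at the centralized sample complexity.

Our main result shows that resilience to any constant fraction of Byzantine nodes raises this cost to $\Omega(n\sqrt{\tilde q})$, at every constant signal-to-noise ratio (SNR) and for $\tilde q\le n^{1/4}$. It holds for all interactive protocols, with unlimited rounds and computation. For weak SNR and many nodes, we determine the cost up to a logarithmic factor. It is $n$ times the number of nodes whose data must be pooled, and it can reach $n^2$. Both results extend to noisy LR matrix completion (LRMC) and noisy LR column-wise sensing (LRCS).

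## 1. Introduction

In vertically federated LR matrix learning, each node measures a few columns of a matrix $X^*=U^*B^*$. The problem is partly decoupled: $U^*$ is common to all nodes, while each column of $B^*$ belongs to one node. Federation is most useful when no node has enough data to learn $U^*$ alone. Without attacks, the power method and alternating gradient descent and minimization (AltGDmin) pool all the data using only $\tilde O(nr)$ numbers per node for rank $r$ (Collins et al., 2021; Nayer & Vaswani, 2023).

Singh, Abbasi, and Vaswani (2025) made AltGDmin Byzantine-resilient at the same communication cost. However, their initialization needs every honest node to estimate $U^*$ on its own, so the benefit of pooling is lost. Can a better algorithm restore it? We show that, with noise, it can be restored only by communicating polynomially more.

**Related Work.** Robust aggregation rules were developed by Blanchard et al. (2017), Chen, Su, and Xu (2017), and Yin et al. (2018). For subspace estimation, the median-of-means method of Singh and Vaswani (2024) pools data within groups of nodes, and tolerates proportionally fewer attackers. Toso et al. (2026) obtain a pooling gain for resilient representation learning, assuming an initialization near the solution. Robust PCA is sample-efficient when the data are centralized (Jambulapati, Li, & Tian, 2020).

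Communication lower bounds without attacks are known for mean estimation (Braverman et al., 2016), worst-case PCA (Boutsidis, Woodruff, & Zhong, 2016), and correlation detection (Dagan & Shamir, 2018). The closest work is that of Cheu, Smith, and Ullman (2021) and Acharya, Sun, and Zhang (2021). They show that privacy or communication limits make manipulation more damaging for non-interactive inference on discrete distributions. In their arguments a short message carries little information, which a few attackers can erase. Our weak SNR bound builds on this idea.

**Contributions and Novelty.** To our knowledge, Theorem 2.2 is the first proof that resilience forces communication superlinear in the dimension for an i.i.d. estimation problem at constant SNR whose attack-free cost is nearly linear. Theorems 2.3 and 2.4 give matching bounds at weak SNR. See Table 1.

The erasure argument cannot prove Theorem 2.2. At constant SNR, one raw column costs $\tilde O(n)$ bits and is already at constant total variation distance from noise. We use three ideas instead.

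1. **High confidence.** A resilient protocol must fail with exponentially small probability when nobody attacks. We show that short protocols cannot achieve this.
2. **Decomposition.** Every transcript can be refined into a few exactly revealed linear combinations of each node's columns, plus a remainder that is spread over all directions.
3. **Convexity.** The revealed columns are too few to detect the signal. The remainder has a convex log-likelihood, which lets us control it with only a second moment bound.

| Regime | No attack | Resilient, lower bound | Resilient, upper bound |
|---|---|---|---|
| Constant SNR, $q=Cn$, $\tilde q\le n^{1/4}$ | $\tilde O(n)$ | $\Omega(n\sqrt{\tilde q})$ | $\tilde O(n\tilde q)$ |
| Weak SNR, $\tilde q,L\ge n$, $C\le g\le cn$ | $\tilde O(n)$ | $\Omega(ng)$ | $\tilde O(ng)$ |

Table 1: *Bits sent per node. Up to a constant, $g$ is the number of nodes whose data must be pooled.*

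## 2. The Communication Cost of Secure LR Matrix Learning

**Problem Setting.** Let $X^*=u^*b^{*\top}$ with $u^*\in\mathbb R^n$ a unit vector. The data are
$$y_k=u^*b_k^*+v_k,\qquad b_k^*\sim N(0,\lambda),\quad v_k\sim N(0,I_n),\quad k\in[q],\tag{1}$$
with all $b_k^*,v_k$ independent. Node $\ell\in[L]$ holds a block $Y_\ell$ of $\tilde q=q/L$ columns. This is noisy LRMC with every entry observed, also known as the spiked covariance model. Missing entries and compressive measurements are treated in Section 4. The SNR is $\lambda$: given $u^*$, the nodes can recover $X^*$ with relative error of order $\lambda^{-1/2}$.

A *protocol* is any randomized interactive procedure that ends with the center outputting a unit vector $\hat u$. Its cost $B$ is the largest total number of bits that a node sends. Broadcasts, rounds and computation are free.

Once its coins are fixed, a protocol is a binary tree. Each internal vertex is labelled by a node and a Borel function of that node's data, and each node occurs at most $B$ times on any path. The inputs that reach a given leaf form a rectangle $\mathcal R_1\times\dots\times\mathcal R_L$. If the data of all nodes but one are fixed, at most $2^B$ leaves are reachable.

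**Assumption 1 (Omniscient adversary).** The adversary knows all data and all coins. It then selects at most $\tau L$ nodes and controls their messages.

Thus the corrupted set may depend on the data and the coins, as in Acharya et al. (2021).

**Notation.** Write $SD(u,\hat u)=(1-\langle u,\hat u\rangle^2)^{1/2}$. Let $\omega$ be the uniform measure on the unit sphere, and $\gamma$ the standard Gaussian measure on any space of matrices. Let $P_u$ be the law of $Y_\ell$ when $u^*=u$. The symbols $\mathbb P_0,\mathbb E_0$ refer to pure noise data, $Y_\ell\sim\gamma$. The symbol $\bar{\mathbb E}$ refers to model (1) with $u^*\sim\omega$. The constants $c,C>0$ may change from line to line.

Put $a=\lambda/(1+\lambda)$. For $x\in\mathbb R^n$ and a matrix $Y$ with $N$ columns, define
$$\Lambda_x(Y)=(1+\lambda)^{-N/2}\exp\big(\tfrac a2\|Y^\top x\|^2\big),\qquad \bar\Lambda(Y)=\int\Lambda_u(Y)\,d\omega(u).$$
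For unit $u$ we have $\Lambda_u=dP_u/d\gamma$.

**Definition 2.1.** A protocol is $(\tau,\epsilon)$-*resilient* if, for every $u^*$, with probability at least $0.9$ over the data and coins, no attack makes $SD(u^*,\hat u)>\epsilon$. It is $\tau$-*resilient* if this holds with $\epsilon=0.8$.

### 2.1. Lower bounds

**Theorem 2.2 (Constant SNR).** *Fix any $\lambda>0$ and $\tau\in(0,1/2)$. There are $c,C>0$, depending only on $\lambda$ and $\tau$, such that the following holds. If $C\le\tilde q\le n^{1/4}$ and $n\le q\le n\sqrt{\tilde q}$, then every $\tau$-resilient protocol has*
$$B\ \ge\ c\,n\sqrt{\tilde q}\cdot\frac nq .$$

So one must pay a factor $\sqrt{\tilde q}$, in communication or in samples. For example, $\tilde q=n^{1/4}$ and $q=O(n)$ force $B=\Omega(n^{9/8})$.

**Theorem 2.3 (Weak SNR).** *Fix $\tau\in(0,1/2)$ and let $g=n/(\lambda^2\tilde q)$. There are $c,C>0$, depending only on $\tau$, such that if $\tilde q\ge n$ and $n,L,g\ge C$, then every $\tau$-resilient protocol has $B\ge c\,ng$.*

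This bound does not decrease as more nodes join.

### 2.2. Upper bounds

The following is a median-of-means estimator in the style of Lugosi and Mendelson (2019), applied to a sketch.

**Algorithm 1 (Sketched median, with parameter $s\le n$).**

1. The center broadcasts a uniformly random $W\in\mathbb R^{n\times s}$ with orthonormal columns.
2. Node $\ell$ sends $M_\ell=(Y_\ell Y_\ell^\top/\tilde q-I)W$. If $\tilde q<s$, it sends $Y_\ell$ and the center forms $M_\ell$.
3. The center finds $\hat M$ of rank at most one that minimizes $\max_{\|v\|=\|w\|=1}|v^\top\hat Mw-\operatorname{median}_\ell(v^\top M_\ell w)|$.
4. It outputs the left singular vector of $\hat M$.

**Theorem 2.4.** *Fix $\lambda_0$ and $\epsilon\in(0,1)$, on which all constants here may depend. Let $\lambda\le\lambda_0$ and $q\ge C(n+L)/\lambda^2$.*

1. *The federated power method is $(0,\epsilon)$-resilient with $B=O(n\log^2q)$.*
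2. *Algorithm 1 with $s=\lceil Cn(n+L)/(\lambda^2q)\rceil$ is $(0.4,\epsilon)$-resilient with $B=O(n\min(s,\tilde q)\log q)$.*

Hence any two of the three goals are attainable:

- The power method is sample- and communication-efficient.
- Algorithm 1 is resilient and sample-efficient.
- Subspace-Krum (Singh et al., 2025) is resilient and communication-efficient when each node can learn alone.

For $\tilde q,L\ge n$, $C\le g\le cn$ and $\tau\le0.4$, Theorems 2.3 and 2.4 show that the optimal resilient cost is $\tilde\Theta(ng)$. At $g=cn$, this is the size of an entire local covariance matrix.

**Remark 2.5 (The cause is the unknown local factor).** The nodes in (1) are identically distributed, so heterogeneity of distributions plays no role. Suppose instead that node $\ell$ knew its part $b_\ell^*$ of $b^*$. It could then send the single vector $Y_\ell b_\ell^*/\|b_\ell^*\|^2\sim N(u^*,I/\|b^*_\ell\|^2)$. The center would face ordinary robust mean estimation, and $\tilde O(n)$ bits would suffice.

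## 3. Proof of Theorem 2.2

The theorem follows from two opposing bounds on the same attack-free quantity. The first uses concentration of measure as an attack, as in Mahloujifar, Diochnos, and Mahmoody (2019).

**Lemma 3.1 (Resilience forces high confidence).** *Suppose a protocol is $\tau$-resilient. It is enough that the probability in Definition 2.1 averages at least $3/4$ over $u^*\sim\omega$. Then its coins can be fixed so that the following hold when there is no attack.*

1. *There is a set $\mathcal G$ with $\omega(\mathcal G)\ge1/2$ and the following property. If $u\in\mathcal G$, $0\le\delta\le\tau/20$, and the $Y_\ell$ are i.i.d. from $(1-\delta)P_u+\delta\gamma$, then $\Pr(|\langle u,\hat u\rangle|<1/2)\le3e^{-\tau^2L/4}$.*
2. *In the setting of Theorem 2.2, $\bar{\mathbb E}\,e^{-n\langle u^*,\hat u\rangle^2}\le5e^{-cn/\tilde q}$.*

Let $c_0=c_0(\lambda)<1/2$ be the constant in Lemma 3.5 below, and let $\alpha>0$ be a small constant. Set
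$$d=\frac{c_0n}{L},\qquad\eta=\alpha\sqrt{\frac nq},\qquad\theta=\frac{\eta n}{\sqrt d},\qquad B_0=\eta n\sqrt d=\alpha\sqrt{c_0}\,n\sqrt{\tilde q}\cdot\frac nq .$$
The hypotheses of Theorem 2.2 give $q\le n^{9/8}$ and
$$1\le d<\frac{\tilde q}2,\quad\alpha^2n^{-1/8}\le\eta^2\le\alpha^2,\quad\alpha n^{7/8}\le\theta\le\alpha n,\quad\eta^2L=\frac{\alpha^2n}{\tilde q}\ge\alpha^2n^{3/4}.\tag{2}$$
Below, the constants $c,C$ never depend on $\alpha$, and $n$ is large in terms of $\alpha$ and $\lambda$.

**Claim 3.2 (Short protocols lack high confidence).** *For small enough $\alpha$, every deterministic protocol with $B\le B_0$ satisfies*
$$\bar{\mathbb E}\,e^{-n\langle u^*,\hat u\rangle^2}\ge e^{-C\alpha^2n/\tilde q}.$$

For small $\alpha$ and large $n$, this contradicts Lemma 3.1(2). So every resilient protocol has $B>B_0$, which proves Theorem 2.2.

### 3.1. Three lemmas

For each $N$, fix a $1/4$-net $\mathcal N_N$ of the unit sphere of $\mathbb R^N$ with at most $9^N$ points.

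**Definition 3.3.** A law $\nu$ of a matrix $R\in\mathbb R^{n\times N}$ is *spread* if

- **(S1)** $\nu\le e^{3B_0}\gamma$, and
- **(S2)** for each $v\in\mathcal N_N$, the law of $Rv$ is at most $e^{2\theta}\gamma$.

A matrix $\Sigma\succ0$ is *admissible* if $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le2(1+\lambda)/n$. In that case $\|\Sigma\|_F^2\le C/n$.

**Lemma 3.4 (Decomposition).** *Consider a deterministic protocol with $B\le B_0$. There is a function $T$ of the data that determines the leaf and, for every $\ell$, the following objects: an orthogonal matrix $O_\ell$, an integer $d_\ell\le2d$, and the first $d_\ell$ columns $Z_\ell$ of $Y_\ell O_\ell=[Z_\ell,R_\ell]$. Under $\mathbb P_0$:*

1. *Given $T$, the $R_\ell$ are independent. Denote their conditional laws by $\nu_\ell$.*
2. *With probability at least $1-e^{-\theta/2}$, every $\nu_\ell$ is spread.*
3. *The tuple $(O_\ell,d_\ell)_{\ell\in[L]}$ takes at most $e^{Cn\tilde q}$ values.*

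For $Z\in\mathbb R^{n\times D}$, define
$$J(Z,\Sigma)=-\tfrac D2\log(1+\lambda)+\tfrac a2\operatorname{tr}(Z^\top\Sigma Z)+\tfrac12\log\det(n\Sigma).$$
This is strictly concave in $\Sigma$. Let $\Sigma(Z)$ be its unique admissible maximizer, and let $J(Z)$ be the maximum.

**Lemma 3.5 (Revealed part).** *There is $c_0(\lambda)>0$ such that, for $D\le2c_0n$ and $t>0$, we have $\gamma\{Z:J(Z)\le-1-t\}\le e^{-ct^2}$.*

**Lemma 3.6 (Spread part).** *Let $\nu$ be a spread law on $\mathbb R^{n\times N}$ with $1\le N\le\tilde q$, and put $\phi(u)=\mathbb E_\nu\Lambda_u(R)$. For every admissible $\Sigma$ and $x\sim N(0,\Sigma)$,*
$$\mathbb E_x\log\phi(x/\|x\|)\ \ge\ \tfrac\lambda2\,\mathbb E_\nu\big[\operatorname{tr}(R^\top\Sigma R)-N\big]-C\eta^2 .$$

Lemmas 3.1, 3.4, 3.5 and 3.6 are proved in Appendices A to D.

### 3.2. Proving Claim 3.2

Let $Z=[Z_1,\dots,Z_L]$, which has $D\le2dL=2c_0n$ columns. Let $R=[R_1,\dots,R_L]$ and $\phi_\ell(u)=\mathbb E_{\nu_\ell}\Lambda_u(R_\ell)$. The likelihood is unchanged by $O_\ell$ and factors over columns. So Lemma 3.4(1) gives
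$$\bar{\mathbb E}\,e^{-n\langle u^*,\hat u\rangle^2}=\mathbb E_0\int e^{-n\langle u,\hat u\rangle^2}\,\Lambda_u(Z)\prod_\ell\phi_\ell(u)\,d\omega(u).$$

Represent $\omega$ by $u=x/\|x\|$ with $x\sim N(0,I/n)$. Given $T$, change the law of $x$ to $N(0,\Sigma)$ with $\Sigma=\Sigma(Z)$. Since $\operatorname{tr}\Sigma=1$, the KL divergence of the new law from the old one is $-\frac12\log\det(n\Sigma)$. Jensen's inequality gives
$$\log\bar{\mathbb E}\,e^{-n\langle u^*,\hat u\rangle^2}\ge\mathbb E_0\Big[\tfrac12\log\det(n\Sigma)+\mathbb E_x\log\Lambda_u(Z)+\sum_\ell\mathbb E_x\log\phi_\ell(u)-n\,\mathbb E_x\langle u,\hat u\rangle^2\Big].\tag{3}$$
We bound these terms using $\mathbb E\|x\|^2=1$ and $\operatorname{Var}\|x\|^2\le C/n$.

*Last term.* We have $\mathbb E_x\langle u,\hat u\rangle^2\le2\|\Sigma\|+\Pr(\|x\|^2<1/2)\le C/n$.

*First two terms.* Since $\|Z^\top x\|^2-\|Z^\top u\|^2=(\|x\|^2-1)\|Z^\top u\|^2$, their sum is at least $J(Z)-C\|Z\|^2/\sqrt n$. Also $\mathbb E_0\|Z\|^2\le\mathbb E_0\|[Y_1,\dots,Y_L]\|^2\le Cq$.

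For each *fixed* tuple $(O_\ell,d_\ell)_\ell$, the corresponding matrices $Z$ and $R$ are independent and standard Gaussian. Lemma 3.5 and a union bound over the $e^{Cn\tilde q}$ tuples therefore give $\mathbb E_0J(Z)\ge-C\sqrt{n\tilde q}$.

*Third term.* Let $\Xi=\operatorname{tr}(R^\top\Sigma(Z)R)-(q-D)$. When every $\nu_\ell$ is spread, Lemma 3.6 bounds this term below by $\frac\lambda2\mathbb E_0[\Xi\mid T]-C\eta^2L$.

Otherwise we use $\log\phi_\ell\ge-C\tilde q$. This exceptional event has probability at most $e^{-\theta/2}$, and $\mathbb E_0\Xi^2\le n^C$. By Cauchy–Schwarz, it changes the expected bound by at most $1$.

For a fixed tuple and given $Z$, the variable $\Xi$ is a centered Gaussian quadratic form. Its matrix is positive semidefinite with squared Frobenius norm at most $Cq/n$. So $\Pr(\Xi\le-t)\le e^{-cnt^2/q}$ by (F1) in the Appendix. The same union bound gives $\mathbb E_0\Xi\ge-C\sqrt{q\tilde q}$.

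Altogether, the right side of (3) is at least
$$-C\eta^2L-C\sqrt{q\tilde q}-Cq/\sqrt n\ \ge\ -C\eta^2L-Cn^{11/16}.$$
By (2), this is at least $-C\alpha^2n/\tilde q$ for large $n$. ∎

## 4. Noisy Federated LRMC and LRCS

In noisy LRMC, the data are $A_k$ and $A_k(u^*b_k^*+v_k)$, with $b_k^*,v_k$ as in (1). Here $A_k$ is diagonal with i.i.d. Bernoulli$(p)$ entries. Call $u^*$ *$\mu$-incoherent* if $\|u^*\|_\infty\le\mu/\sqrt n$.

**Corollary 4.1 (LRMC).** *Theorems 2.2 and 2.3 hold for noisy LRMC with any $p$, even if $u^*$ is promised to be $C\sqrt{\log n}$-incoherent. Under this promise, Theorem 2.4 holds for each fixed $p>0$ and large $n$, with constants depending on $p$.*

*Proof.* A node in model (1) can erase entries itself. A uniform $u^*$ satisfies the promise with probability at least $0.99$. The lower bounds use resilience only through Lemma 3.1, which needs only an average over $u^*$.

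For the upper bounds, the observed columns are sub-Gaussian with covariance $pI+\lambda p^2u^*u^{*\top}+\lambda p(1-p)\operatorname{diag}(u_j^{*2})$. The last term has norm $O(\lambda\log n/n)$. This is negligible beside the signal, which has order at least $\lambda/\sqrt n$ in Appendix F. So that proof applies after replacing $I$ by $pI$. ∎

In noisy LRCS, also called multi-task linear representation learning, a node privately holds standard Gaussian matrices $A_k\in\mathbb R^{m\times n}$ and responses
$$y_k=A_ku^*b_k^*+\sigma v_k,\qquad b_k^*\sim N(0,1),\quad v_k\sim N(0,I_m).$$
The SNR of a column is $\lambda=m/\sigma^2$.

**Corollary 4.2 (LRCS).** *Theorems 2.2, 2.3 and 2.4 hold for noisy LRCS whenever $m\ge C\tau^{-2}(1+\lambda)(1+\lambda\tilde q)$.*

*Proof.* Rescale so that $y=\beta Au^*+v$ with $\beta\sim N(0,\lambda/m)$. Given $\beta$,
$$y\sim N(0,(1+\beta^2)I),\qquad Au^*\mid y\sim N\Big(\frac{\beta y}{1+\beta^2},\frac I{1+\beta^2}\Big),$$
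and the rest of $A$ is independent standard Gaussian.

A column of model (1) can be written as $z=\sqrt m\,\beta u^*+N(0,I_n)$. From it, a node simulates an LRCS column as follows. It draws $y\sim N(0,I_m)$ and a standard Gaussian $G$, and sets $e=y/\|y\|$ and $A=ez^\top+(I-ee^\top)G$. Then $Au^*\mid y\sim N(\sqrt m\,\beta e,I)$. Given $\beta$, the KL divergence of the simulated law from the true one is
$$\frac{m\beta^4}{2(1+\beta^2)}+\frac{\beta^2\,\mathbb E(\sqrt m\,\beta^2+\sqrt m-\|y\|)^2}{2(1+\beta^2)}\le C(m\beta^4+\beta^2).$$
Its mean is at most $C\lambda(1+\lambda)/m$. By Pinsker's inequality, each node's simulated data can be coupled to true data with mismatch probability at most $\tau/40$.

With probability at least $0.95$, at most $\tau L/2$ nodes mismatch. Count these nodes as Byzantine. A $\tau$-resilient LRCS protocol thus gives a protocol for (1) that withstands $\tau L/2$ attackers with probability at least $0.85$. This is enough for Lemma 3.1.

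For the upper bounds, apply Appendix F to the vectors $A_k^\top y_k/\|y_k\|$. They are centered and sub-Gaussian with covariance $I+\lambda'u^*u^{*\top}$, where $\lambda'=(m-1)\mathbb E\frac{\beta^2}{1+\beta^2}\in[\lambda/2,\lambda]$. ∎

## 5. Limitations

The lower bounds need noise, so they do not settle the noiseless problems of Singh et al. (2025). For LRCS, the noise variance must grow with $\tilde q$, although the column SNR may be any constant. The proofs use the full strength of Assumption 1, including advance knowledge of the coins. At constant SNR, a factor $\sqrt{\tilde q}$ separates our bounds, and we do not treat $\tilde q>n^{1/4}$. We do not claim that step 3 of Algorithm 1 runs in polynomial time.

## Appendix

We use standard net bounds, covariance concentration, and concentration on the sphere and in Gauss space (Vershynin, 2018). We also use two specific facts.

**(F1)** (Laurent & Massart, 2000.) Let $z$ be standard Gaussian and $A\succeq0$. Each of the events
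$$z^\top Az>\operatorname{tr}A+2\|A\|_F\sqrt t+2\|A\|t,\qquad z^\top Az<\operatorname{tr}A-2\|A\|_F\sqrt t$$
has probability at most $e^{-t}$. The first threshold is at most $2\operatorname{tr}A+3\|A\|t$.

**(F2)** Let $\rho=\langle u,u'\rangle$ for unit $u,u'$. For matrices with $N$ columns and $\lambda^2\rho^2\le1/2$,
$$\int\Lambda_u\Lambda_{u'}\,d\gamma=(1-\lambda^2\rho^2)^{-N/2}\le e^{N\lambda^2\rho^2}.$$
For independent $u,u'\sim\omega$ and $0\le t<n/2$, we have $\mathbb Ee^{t\rho^2}\le(1-2t/n)^{-1/2}$. This holds because the even moments of $\sqrt n\rho$ are at most those of a standard Gaussian.

### A. Proof of Lemma 3.1

Let $f_u(Y_1,\dots,Y_L)$ be the minimum of $\#\{\ell:Y_\ell\notin\mathcal R_\ell\}$ over all leaves whose output has $|\langle u,\hat u\rangle|<1/2$. If there is no such leaf, set $f_u=\infty$; item 1 is then trivial for this $u$.

By controlling $f_u$ nodes, the adversary can reach such a leaf. Without an attack, such a leaf is reached exactly when $f_u=0$. By averaging, the coins can be fixed so that $\mathcal G=\{u:P_u^{\otimes L}(f_u>\tau L)\ge1/2\}$ has measure at least $1/2$.

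*Item 1.* Changing one node's data changes $f_u$ by at most $1$. Generate the mixture by replacing each node's data with noise, independently with probability $\delta$. By Markov's inequality, at most $\tau L/2$ nodes are replaced with probability at least $0.9$. So $\Pr(f_u>\tau L/2)\ge0.4$.

McDiarmid's inequality, with $\bar f=\mathbb Ef_u$, gives
$$\Pr(f_u=0)\Pr(f_u>t)\le e^{-2[\bar f^2+(t-\bar f)_+^2]/L}\le e^{-t^2/L}.$$
Take $t=\tau L/2$.

*Item 2.* Let $\Delta=\tau/(4\lambda\sqrt{\tilde q})\le1/4$. Let $u'$ be a unit vector within distance $\Delta$ of some $u\in\mathcal G$.

For one column, the second moment under $u$ of the likelihood ratio of $u'$ to $u$ is $\prod_i(1-\kappa_i^2)^{-1/2}$. Here the $\kappa_i$ are the eigenvalues of $\lambda S^{-1/2}(u'u'^\top-uu^\top)S^{-1/2}$, with $S=I+\lambda uu^\top$. Since $\sum_i\kappa_i^2\le2\lambda^2\Delta^2\le1/2$, the second moment for all $q$ columns is at most $e^{2q\lambda^2\Delta^2}=e^{\tau^2L/8}$.

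The event $|\langle u',\hat u\rangle|<1/4$ implies $|\langle u,\hat u\rangle|<1/2$. By Cauchy–Schwarz and item 1, its probability under $u'$ is at most $2e^{-\tau^2L/16}$.

The vectors farther than $\Delta$ from $\mathcal G$ have measure at most $2e^{-cn\Delta^2}$. Hence
$$\bar{\mathbb E}\,e^{-n\langle u^*,\hat u\rangle^2}\le2e^{-\tau^2L/16}+2e^{-cn\Delta^2}+e^{-n/16}.$$
The result follows because $L\ge n/\tilde q$. ∎

### B. Proof of Lemma 3.4

We adapt the density-restoring partition of Göös, Pitassi, and Watson (2017), using linear combinations of columns in place of fixed blocks.

Given the leaf, the $Y_\ell$ are independent with laws $\gamma(\cdot\mid\mathcal R_\ell)$. Fixing the other nodes' data shows that
$$\mathbb P_0\big(\gamma(\mathcal R_\ell)<e^{-2B_0}\big)\le2^Be^{-2B_0}\le e^{-\theta}.$$
On this event, put $d_\ell=0$ and $O_\ell=I$. Otherwise run the following procedure on $(\mathcal R,Y)=(\mathcal R_\ell,Y_\ell)$.

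Let $N$ be the number of columns of $Y$. For each $v\in\mathcal N_N$, fix $v_\perp$ so that $[v,v_\perp]$ is orthogonal. For a set $\mathcal C$, define its sections by $\mathcal C_{v,z}=\{R:zv^\top+Rv_\perp^\top\in\mathcal C\}$.

Start with $\mathcal C=\mathcal R$ and visit each $v\in\mathcal N_N$ once, in a fixed order. At $v$, delete from $\mathcal C$ every $Y'$ with $\gamma(\mathcal C_{v,Y'v})>e^\theta\gamma(\mathcal R)$.

- If the actual $Y$ is deleted at $v$, record $v$ and $z=Yv$. Restart the procedure on $(\mathcal C_{v,z},Yv_\perp)$, where $\mathcal C$ is the set just before this deletion.
- If $Y$ is never deleted, stop. Call the final set $\mathcal S$.

Let $T$ consist of the leaf and all records. The recorded vectors $z$ form $Z_\ell$, the last matrix $Y$ is $R_\ell$, and the recorded vectors $v$ determine $O_\ell$.

Deletion removes whole sections. So, by Fubini's theorem, the current matrix at each restart has conditional law $\gamma(\cdot\mid\mathcal R)$ for the current $\mathcal R$. At the end, $\nu_\ell=\gamma(\cdot\mid\mathcal S)$. Each node's procedure uses only the leaf and that node's data, which proves item 1.

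Each restart multiplies $\gamma(\mathcal R)$ by more than $e^\theta$. So there are at most $2B_0/\theta=2d<\tilde q$ restarts. The number of tuples is at most $(1+9^{\tilde q})^{2dL}\le e^{Cn\tilde q}$, which proves item 3.

At each stage, the conditional probability of stopping with $\gamma(\mathcal S)<e^{-\theta}\gamma(\mathcal R)$ is at most $e^{-\theta}$. If this never happens, then $\gamma(\mathcal S)\ge e^{-2B_0-\theta}\ge e^{-3B_0}$, which gives (S1).

Later deletions only shrink sections. Therefore $\gamma(\mathcal S_{v,z})\le e^\theta\gamma(\mathcal R)\le e^{2\theta}\gamma(\mathcal S)$ for all $v\in\mathcal N_N$ and all $z$, which gives (S2). The total exceptional probability is at most $L(2d+2)e^{-\theta}\le e^{-\theta/2}$. ∎

### C. Proof of Lemma 3.5

The case $D=0$ is trivial. For $D\ge1$, we first show that
$$\mathcal A=\big\{Z:\ \bar\Lambda(Z)\ge\tfrac12,\ \ a\|Z\|^2\le\tfrac{1+a}2n\big\}$$
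has measure at least $1/2$. We use a truncated second moment, as in Perry et al. (2018).

Let $\tilde\Lambda_u=\Lambda_u\mathbf 1\{\|Z^\top u\|^2\le100(1+\lambda)D\}$. Markov's inequality under the spiked law gives $\int\tilde\Lambda_u\,d\gamma\ge0.99$. Also $\tilde\Lambda_u\le e^{50\lambda D}$. Use (F2) when $\lambda^2\rho^2\le1/2$, and this pointwise bound otherwise. In both cases,
$$\int\tilde\Lambda_u\tilde\Lambda_{u'}\,d\gamma\le e^{(\lambda^2+100\lambda^3)D\rho^2}.$$
For small $c_0$, (F2) shows that $\int\tilde\Lambda_u\,d\omega$ has second moment at most $1.01$. Chebyshev's inequality then gives $\gamma(\bar\Lambda<1/2)\le0.13$.

Since $a<1$ and $\mathbb E\|Z\|\le\sqrt n+\sqrt D$, the norm condition holds with probability at least $0.9$ for small $c_0$. So $\gamma(\mathcal A)\ge1/2$.

Now fix $Z'\in\mathcal A$. Choose $z\ge n$ so that $\Sigma=(zI-aZ'Z'^\top)^{-1}$ has trace $1$. Then $\|\Sigma\|\le2/((1-a)n)=2(1+\lambda)/n$, so $\Sigma$ is admissible. Taking the trace of $\Sigma^{-1}\Sigma=I$ gives $z-n=a\operatorname{tr}(Z'^\top\Sigma Z')$.

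We have $e^{-s/2}\le e^{-n/2}(s/n)^{-n/2}$ for $s>0$. The volume formula for an ellipsoid gives $\int(u^\top\Sigma^{-1}u)^{-n/2}d\omega=\det(\Sigma)^{1/2}$. Therefore
$$\int e^{a\|Z'^\top u\|^2/2}d\omega=e^{z/2}\int e^{-u^\top\Sigma^{-1}u/2}d\omega\le e^{(z-n)/2}\det(n\Sigma)^{1/2}.$$
This says that $J(Z',\Sigma)\ge\log\bar\Lambda(Z')\ge-1$.

Finally, $\|\Sigma Z'\|_F\le\|\Sigma\|_F\|Z'\|\le C$. By convexity of $J(\cdot,\Sigma)$, every $Z$ satisfies $J(Z)\ge J(Z,\Sigma)\ge-1-C\|Z-Z'\|_F$. Hence $J(Z)\ge-1-C\operatorname{dist}(Z,\mathcal A)$. Gaussian isoperimetry gives $\gamma(\operatorname{dist}(Z,\mathcal A)\ge t)\le e^{-t^2/2}$. ∎

### D. Proof of Lemma 3.6

Let $\zeta=\log n/\sqrt n$, $\Sigma'=(1-\zeta)\Sigma$ and $x'=\sqrt{1-\zeta}\,x$. Put
$$E_R=R^\top\Sigma'R-I_N,\qquad\mathcal K=\{R:\|R\|^2\le4n,\ \|E_R\|\le1/(2\lambda)\}.$$
We have $R\in\mathcal K$ whenever $\|Rv\|^2\le2n$ and $|v^\top E_Rv|\le1/(4\lambda)$ for all $v\in\mathcal N_N$. By (S2), (F1) and $\theta\le\alpha n$,
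$$\nu(\mathcal K^c)\le3\cdot9^Ne^{2\theta-cn}\le e^{-\theta}.$$

**Step 1: fixed quadratic tests.** We show that, for every $Q\succeq0$,
$$\nu\big(\langle RR^\top,Q\rangle>C\eta n\|Q\|_F\big)\le e^{-\theta}.\tag{4}$$
Assume $\|Q\|_F=1$. Write $Q=Q_1+Q_2$, where $Q_1$ collects the eigenvalues above $d^{-1/2}$. There are at most $d$ of these, and their sum is at most $\sqrt d$.

For a unit vector $w$ and $v\in\mathcal N_N$, (S2) gives $\nu(\langle w,Rv\rangle>4\sqrt\theta)\le e^{-6\theta}$. So $\|R^\top w\|^2\le29\theta$, except with probability $9^Ne^{-6\theta}$. Applying this to the eigenvectors of $Q_1$ gives $\langle RR^\top,Q_1\rangle\le29\sqrt d\,\theta=29\eta n$.

Next, $\operatorname{tr}Q_2\le\sqrt n$ and $\|Q_2\|\le d^{-1/2}$. By (F1) with $t=5B_0$, and by (S1), except with probability $e^{-2B_0}$,
$$\langle RR^\top,Q_2\rangle\le2\tilde q\sqrt n+15B_0/\sqrt d\le17\eta n.$$
The failure probabilities sum to at most $e^{-\theta}$, which proves (4).

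**Step 2: two independent samples are nearly orthogonal.** We show that, for independent $R,R'\sim\nu$,
$$\Pr\big(R,R'\in\mathcal K,\ \|R^\top\Sigma'R'\|_F^2>C\eta^2\big)\le e^{-n^{1/3}}.\tag{5}$$
The argument is a form of dependent random choice (Fox & Sudakov, 2011).

Let $X=\mathbf 1_{\mathcal K}(R)\,\Sigma'^{1/2}RR^\top\Sigma'^{1/2}$. Then $\|X\|_F^2\le C\tilde q$, and $\langle X,X'\rangle=\|R^\top\Sigma'R'\|_F^2$ on $\mathcal K\times\mathcal K$. By (4), for each fixed $Q\succeq0$ we have $\langle X,Q\rangle\le C\eta\|Q\|_F$, except with probability $e^{-\theta}$.

Let $K=\lceil\tilde q/\eta^2\rceil$. Take i.i.d. copies $X_0,\dots,X_K$ of $X$, and put $S_i=X_1+\dots+X_i$. Except with probability $(K+1)e^{-\theta}$, we have
$$\langle X_i,S_{i-1}\rangle\le C\eta\|S_{i-1}\|_F\ \text{ for all }1\le i\le K,\qquad\langle X_0,S_K\rangle\le C\eta\|S_K\|_F.$$
The matrices are positive semidefinite, so $\|S_i\|_F\le\|S_K\|_F$. Expanding the square gives $\|S_K\|_F^2\le CK\tilde q+CK\eta\|S_K\|_F$. Hence $\|S_K\|_F\le CK\eta$, and $\langle X_0,S_K\rangle\le C_1K\eta^2$ for a constant $C_1$.

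Let $p_1=\Pr(\langle X_0,X_1\rangle>C_1\eta^2)$. Conditioning on $X_0$ and applying Jensen's inequality,
$$p_1^K\le\Pr\big(\langle X_0,X_i\rangle>C_1\eta^2\text{ for all }1\le i\le K\big)\le(K+1)e^{-\theta}.$$
So $p_1\le2e^{-\theta/K}$. By (2), $\theta/K\ge\alpha^3\sqrt n/2$, which proves (5).

**Step 3: second moment.** For $R\in\mathcal K$, a Gaussian integral gives
$$w(R):=\mathbb E\Lambda_{x'}(R)=\det(I-\lambda E_R)^{-1/2}\in[e^{-C\tilde q},e^{C\tilde q}].$$
Let $\bar w=\mathbb E_\nu[w\mathbf 1_{\mathcal K}]$. Define the probability law $\nu'=w\mathbf 1_{\mathcal K}\nu/\bar w$, which satisfies $\nu'\le e^{C\tilde q}\nu$. For $y\in\mathbb R^n$, set
$$\psi(y)=\mathbb E_{\nu'}\frac{\Lambda_y(R)}{w(R)},\qquad\tilde\psi(y)=\mathbb E_{\nu'}\Big[\frac{\Lambda_y(R)}{w(R)}\mathbf 1\{\|R^\top y\|^2\le C_2n^{1/4}\}\Big].$$
Then $\phi\ge\bar w\psi$ on the sphere, $\psi\ge\tilde\psi$, and $\mathbb E\psi(x')=1$.

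After tilting by $\Lambda_{x'}(R)/w(R)$, the vector $R^\top x'$ is centered Gaussian with covariance $(1+\lambda)(I+E_R)(I-\lambda E_R)^{-1}\preceq CI$. Since $N\le n^{1/4}$, a large enough $C_2$ gives $\mathbb E\tilde\psi(x')\ge1-1/n$.

Suppose $R,R'\in\mathcal K$ and $G=R^\top\Sigma'R'$ has $\|G\|_F^2\le C\eta^2$. Apply the same Gaussian integral to $[R,R']$ and take a Schur complement. For small $\alpha$, this gives
$$\frac{\mathbb E[\Lambda_{x'}(R)\Lambda_{x'}(R')]}{w(R)w(R')}=\det(I-\tilde G^\top\tilde G)^{-1/2}\le1+C\eta^2,$$
where $\tilde G=\lambda(I-\lambda E_R)^{-1/2}G(I-\lambda E_{R'})^{-1/2}$ satisfies $\|\tilde G\|_F\le2\lambda\|G\|_F$.

By (5) and the truncation, all other pairs contribute at most $e^{Cn^{1/4}-n^{1/3}}\le1/n$ to $\mathbb E\tilde\psi(x')^2$. Therefore
$$\mathbb E(\tilde\psi(x')-1)^2\le C\eta^2.\tag{6}$$

**Step 4: convexity controls the lower tail.** The idea of this step comes from Paouris and Valettas (2018). The function $\log\psi$ is convex, because $\psi$ is a mixture of log-convex functions. Gaussian measures are log-concave, so $F(t)=\Pr(\log\psi(x')\le t)$ is log-concave in $t$.

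Markov's inequality gives $F(\log2)\ge1/2$. By (6), $F(-\log2)\le C\eta^2\le1/(2e)$. Log-concavity now implies $F(-\log2-s)\le C\eta^2e^{-s/\log4}$ for $s\ge0$. Integrating over $s$,
$$\mathbb E\big(-\log2-\log\psi(x')\big)_+\le C\eta^2.$$
For $y\ge1/2$ we have $\log y\ge(y-1)-(y-1)^2$. Apply this to $y=\max(\tilde\psi(x'),1/2)$ and use Step 3. This gives $\mathbb E\log\max(\psi(x'),1/2)\ge-C\eta^2$. Together, the last two bounds give
$$\mathbb E\log\psi(x')\ge-C\eta^2.$$

**Step 5: normalization.** If $\|x'\|\le1$, then $\psi(x/\|x\|)\ge\psi(x')$. By (F1), the other case has probability at most $e^{-c\log^2n}$. Also $|\log\psi(y)|\le Cn(1+\|y\|^2)$ for all $y$. So, by Cauchy–Schwarz, $\mathbb E\log\psi(x/\|x\|)\ge-C\eta^2$.

It remains to bound $\bar w$. On $\mathcal K$,
$$\log w\ge\tfrac\lambda2\operatorname{tr}E_R\ge\tfrac\lambda2\big(\operatorname{tr}(R^\top\Sigma R)-N\big)-C\tilde q\zeta,$$
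and $\tilde q\zeta\le\eta^2$ by (2). Jensen's inequality gives $\log\bar w\ge\log\nu(\mathcal K)+\mathbb E_\nu[\log w\mid\mathcal K]$.

By (S1) and (F1), $\mathbb E_\nu\|R\|_F^4\le n^C$. Since $\nu(\mathcal K^c)\le e^{-\theta}$, removing the conditioning from the mean of the trace costs at most $1/n$. Thus
$$\log\bar w\ge\tfrac\lambda2\mathbb E_\nu[\operatorname{tr}(R^\top\Sigma R)-N]-C\eta^2.$$
The lemma follows from $\phi\ge\bar w\psi$. ∎

### E. Proof of Theorem 2.3

Fix the coins as in Lemma 3.1. Note that $\lambda^2\le1/g$ is small. For the realized leaf, let $\phi_\ell(u)=P_u(\mathcal R_\ell)/\gamma(\mathcal R_\ell)$. We first prove that
$$\mathbb E_0\int|\phi_\ell-1|\,d\omega\le\xi:=C\Big(\sqrt{\frac B{ng}}+\frac1{\sqrt g}+e^{-n}\Big).\tag{7}$$

*The posterior is Lipschitz in the data.* For symmetric $Q$, let $\pi_Q\propto e^{u^\top Qu}\omega$. If $\|Q\|\le n/20$, its Bakry–Émery curvature is at least $n-2-4\|Q\|\ge n/2$. Hence $\operatorname{Var}_{\pi_Q}f\le\frac2n\mathbb E_{\pi_Q}\|\nabla f\|^2$ (Bakry, Gentil, & Ledoux, 2014).

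Since $\pi_Q$ is symmetric, linear $f$ give $\mathbb E\,uu^\top\preceq2I/n$. Applying the inequality again gives $\operatorname{Var}(u^\top Hu)\le16\|H\|_F^2/n^2$ for symmetric $H$. Differentiating along the segment between two such matrices $Q,Q'$, we obtain, for $|h|\le1$,
$$\Big|\int h\,d\pi_Q-\int h\,d\pi_{Q'}\Big|\le\frac4n\|Q-Q'\|_F.$$

The posterior given one node's data $Y$ is $\pi_{Q(Y)}$, with $Q(Y)=\frac a2(YY^\top-\tilde qI)$. The set $\mathcal T=\{\|YY^\top-\tilde qI\|\le C\sqrt{n\tilde q}\}$ has $\gamma(\mathcal T^c)\le2e^{-n}$. On $\mathcal T$, we have $\|Q(Y)\|\le Cn/\sqrt g\le n/20$ and $\|Y\|\le C\sqrt{\tilde q}$.

So $F_h(Y)=\int h\,d\pi_{Q(Y)}-\int h\,d\omega$ is Lipschitz on $\mathcal T$, with constant $C\lambda\sqrt{\tilde q}/n=C/\sqrt{ng}$. By rotation invariance, it has mean zero under $\gamma$. Extend its restriction to $\mathcal T$ to a function with values in $[-2,2]$ and the same Lipschitz constant. Gaussian concentration then shows that any $2^B$ functions $h$ with $|h|\le1$ satisfy
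$$\mathbb E_\gamma\max_hF_h\le C\sqrt{B/(ng)}+Ce^{-n}.$$

*Proof of (7).* Fix the other nodes' data. To each reachable leaf attach $h=\operatorname{sign}(\phi_\ell-1)$, and let $h_Y$ be the function selected by $Y_\ell=Y$. Conditionally, the left side of (7) equals
$$\mathbb E_\gamma\int h_Y(u)\big(\Lambda_u(Y)-1\big)\,d\omega\le\mathbb E_\gamma|\bar\Lambda-1|+\mathbb E_\gamma\max_hF_h.$$
By (F2), $\mathbb E_\gamma(\bar\Lambda-1)^2\le(1-2/g)^{-1/2}-1\le C/g$. This proves (7).

*Conclusion.* Let $\delta=\tau/20$. When the data are i.i.d. from $(1-\delta)P_u+\delta\gamma$, the likelihood ratio of the leaf to its law under $\mathbb P_0$ is $\prod_\ell((1-\delta)\phi_\ell(u)+\delta)$.

Let $\mathrm{KL}(u)$ be the divergence of the null leaf law from this leaf law. Since $-\log((1-\delta)\phi+\delta)\le|\phi-1|/\delta$, inequality (7) gives $\int\mathrm{KL}(u)\,d\omega\le L\xi/\delta$. Also $\int\mathbb P_0(|\langle u,\hat u\rangle|\ge1/2)\,d\omega\le4/n$.

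By Markov's inequality, some $u\in\mathcal G$ has both $\mathrm{KL}(u)\le5L\xi/\delta$ and $\mathbb P_0(|\langle u,\hat u\rangle|<1/2)\ge1/2$. For this $u$, Lemma 3.1(1) and data processing give $\mathrm{KL}(u)\ge\tau^2L/8-2$. So $\xi\ge c\tau^3$ once $L\ge C$. For $n,g\ge C$, this forces $B\ge c\,ng$. ∎

### F. Proof of Theorem 2.4

Let $H_\ell=Y_\ell Y_\ell^\top/\tilde q-I$ and $\Delta=C_1\sqrt{(n+L)/q}$. Apply sub-Gaussian covariance concentration with a union bound over the $2^L$ subsets of nodes. With probability at least $0.98$,
$$\Big\|\frac1{|S|}\sum_{\ell\in S}H_\ell-\lambda u^*u^{*\top}\Big\|\le\frac\Delta2\qquad\text{for all }S\subseteq[L]\text{ with }|S|\ge0.1L.\tag{8}$$
With probability at least $0.99$, all entries of honest messages are at most $q^{C}$ in magnitude. Nodes round each entry to precision $q^{-C}$, using $O(\log q)$ bits.

*Item 1.* The hypothesis on $q$ makes $\Delta\le\epsilon\lambda/20$. By (8), the top eigenvector of $\frac1L\sum_\ell H_\ell$ is within $\epsilon/2$ of $u^*$ in $SD$. All other eigenvalues are smaller in magnitude by a factor of at least $2$.

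A random start has overlap at least $c/\sqrt n$ with this eigenvector, with probability at least $0.95$. So $O(\log n)$ power iterations suffice, also with the rounding errors above (Hardt & Price, 2014). Each iteration costs $n$ numbers per node.

*Item 2.* Let $M^*=\lambda u^*u^{*\top}W$. With probability at least $0.95$, $\|M^*\|\ge c\lambda\sqrt{s/n}\ge2\Delta/\epsilon$.

Suppose that, for some unit $v,w$, the median of $v^\top M_\ell w$ differs from $v^\top M^*w$ by more than $\Delta$. Then at least $0.5L-0.4L$ honest nodes deviate by more than $\Delta$ in the same direction. Averaging over these nodes contradicts (8), even after rounding.

So $M^*$ has objective value at most $\Delta$ in step 3, for every attack. Hence $\|\hat M-M^*\|\le2\Delta$, and
$$SD(u^*,\hat u)\,\|M^*\|=\|(I-\hat u\hat u^\top)(M^*-\hat M)\|\le2\Delta.$$
Thus $SD(u^*,\hat u)\le\epsilon$. ∎
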